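# Matrix Factor Models with Unknown Persistence: Filter Invariance and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor analysis of trending data usually starts with a choice between levels and differences. The wrong choice either creates spurious factors or discards much of the signal. We show that this choice can be avoided for a $p_1\times p_2$ matrix time series whose length $T$ is small relative to $p_1p_2$. The loadings are estimated from the linear span of the observed matrices, so the estimate is unchanged by any invertible linear filter.

The errors are independent of the factors, and we treat two settings. In the first, the error paths are sign-symmetric in bounded clusters and satisfy a leverage condition, and the loadings are delocalized. No moment or mixing condition is imposed. In the second, the errors are Gaussian and weakly dependent after an unknown common filter. In both, the estimation error is governed by the signal-to-noise ratio of the best common linear filter. A penalized criterion consistently selects the factor numbers, including zero, when the penalty lies between the noise and signal levels.

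For i.i.d. Gaussian paths with an unrestricted $T\times T$ covariance matrix, the theory is sharp. If $T/(p_1p_2)\to\gamma<1$ and the signal-to-noise ratio is of larger order than $T+p_1+p_2$, the estimator is asymptotically minimax, with exact constant $1/(1-\gamma)$. If $T$ exceeds $p_1p_2$ by at least the number of factor series, no estimator beats a blind guess in the worst case.

## 1. Introduction

Matrix factor models describe an array of time series, such as bilateral trade flows, by a small factor matrix and two sets of loadings (Wang, Liu and Chen, 2019; Yu et al., 2022; Chen and Fan, 2023). Such arrays are often highly persistent, and how they should be analysed depends on the persistence of unobserved components. With stationary errors, principal components in levels give super-consistent loadings (Bai, 2004). With integrated errors, they find factors that do not exist (Onatski and Wang, 2021). Differencing removes that danger (Bai and Ng, 2004; Barigozzi, Lippi and Luciani, 2021), but it also removes the super-consistency.

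Li, Yan and Yao (2025) meet this dilemma in the matrix model and give one estimator for each side of it. Their mPCA uses levels and needs stationary errors. Their mPANIC uses differences and tolerates unit roots in the errors, but it converges more slowly and needs factor strengths above a fixed threshold. Chen et al. (2025) obtain refined rates when trends and stationary factors coexist, again with weakly dependent errors. For vector data, Ammon, Hartl and Tschernig (2026) allow factors of unknown memory with stationary errors, and Hamilton, Ma and Xi (2026) allow unknown integration orders by targeting common cycles.

This paper asks whether the persistence has to be known, or even modelled. For vector data some restriction is unavoidable, since a factor with random loadings is indistinguishable from serial dependence in the errors. Matrix data are different. A filter that amplifies a true factor produces a nearly low-rank matrix, whereas no filter does so for unstructured noise when $T\ll p_1p_2$. We therefore search the span of $X_1,\ldots,X_T$ for matrices with common row and column spaces, and call the method mSPAN. It returns the same estimate for levels, differences, fractional differences or any other invertible filter of the data.

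There are three main findings.

1. **Adaptation to the best filter.** Suppose the errors are sign-symmetric with balanced leverages and the loadings are delocalized, or the errors are Gaussian and weakly dependent after some common filter. Let $T=o(p_1p_2)$, with a logarithmic margin in the first case. Then the rate of mSPAN is set by the best common filter, and its penalized version finds no spurious factors (Theorems 3.1 and 3.2). The first case permits integrated, fractional, explosive and infinite-variance errors.

2. **One estimator for stationary and integrated errors.** In Gaussian versions of the model of Li, Yan and Yao, the rate moves continuously with the fraction of idiosyncratic unit roots and involves no fixed strength threshold (Theorem 3.3). When this fraction is positive but vanishing, we require i.i.d. innovation processes and delocalized loadings.

3. **Exact efficiency.** For i.i.d. Gaussian paths with unrestricted covariance and a signal-to-noise ratio of larger order than $T+p_1+p_2$, mSPAN attains the asymptotic minimax constant whenever $T/(p_1p_2)\to\gamma<1$. Just beyond $T=p_1p_2$, uniformly consistent estimation is impossible (Theorems 4.1 and 4.2).

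The criterion is nonconvex. Theorem 3.4 gives a geometrically convergent algorithm when the filtered signal dominates the noise and a consistent start is available.

Several ingredients have precedents. The criterion is a determinant of the kind used by Anderson (1951) and Johansen (1988), with dates in the role of variables. The ratio $T/(p_1p_2)$ resembles the instrument ratio of Bekker (1994). The closest statistical idea is due to Davis, Díaz and Wang (2021), who cluster Gaussian data of unknown covariance through the projection onto the data span. Finding rank-one matrices in a subspace is studied algorithmically by Barak, Kothari and Steurer (2017) and Johnston, Lovitz and Vijayaraghavan (2023). Zhang and Xia (2018) give minimax rates under white noise, and Luo and Zhang (2023) analyse Gauss–Newton iterations for low-rank tensors. To our knowledge, the results below for unrestricted dynamics are new.

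Section 2 presents the model and the estimator. Section 3 develops the convergence theory, Section 4 treats efficiency, and Section 5 concludes. Proofs are in Appendix A and lemmas in Appendix B. A prime denotes transposition, $\|\cdot\|$ the Euclidean or operator norm, $\mathcal M(V)$ the column space of $V$, and $P_V$ the projection onto it. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $p_1,p_2,T$, and "w.p.a.1" means with probability tending to one.

## 2. Model and methodology

### 2.1 Model formulation

We observe
$$X_t=Z_t+E_t,\qquad Z_t=RF_tC',\qquad t=1,\ldots,T.\tag{2.1}$$
The $p_1\times r_1$ matrix $R$ and the $p_2\times r_2$ matrix $C$ have orthonormal columns, so factor strength is absorbed in $F_t$. The factor path is independent of the errors and otherwise arbitrary. The numbers $r_1,r_2$ are fixed, and $r_1=r_2=0$ means that there are no factors. Put
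$$N=p_1p_2,\qquad p=p_1+p_2,\qquad k=r_1r_2 .$$
Limits are taken as $p_1\wedge p_2\to\infty$, and $T$ need not diverge.

Stacking the vectorized observations as columns gives
$$\mathbb X=A\Phi'+\mathbb E,\qquad A=C\otimes R,$$
where the $T\times k$ matrix $\Phi$ has rows $\mathrm{vec}(F_t)'$. Each row of $\mathbb E$ is the error path of one entry.

For a positive definite $T\times T$ matrix $\Gamma$, define $\mathcal I(\Gamma)=\Phi'\Gamma^{-1}\Phi$ and its two partial traces
$$J_R=\sum_{s,t}(\Gamma^{-1})_{st}F_sF_t',\qquad J_C=\sum_{s,t}(\Gamma^{-1})_{st}F_s'F_t .$$
Let $\lambda(\Gamma)=\lambda_{\min}(J_R)\wedge\lambda_{\min}(J_C)$. With one factor,
$$\lambda(\Gamma)=\max_{w\ne0}\ \frac{(\sum_tw_tF_t)^2}{w'\Gamma w},$$
which is the signal-to-noise ratio of the best linear filter when the error paths have covariance $\Gamma$.

We measure the error of candidate loadings $(\widetilde R,\widetilde C)$ by
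$$\delta^2=\|(I-P_{\widetilde R})R\|_F^2+\|(I-P_{\widetilde C})C\|_F^2$$
and by the information-weighted loss
$$L_\Gamma=\|(I-P_{\widetilde R})RJ_R^{1/2}\|_F^2+\|(I-P_{\widetilde C})CJ_C^{1/2}\|_F^2\ \ge\ \lambda(\Gamma)\,\delta^2 .$$
A bound on $L_\Gamma$ gives each loading direction its own rate. This matters when the factors differ in strength or are cointegrated.

### 2.2 mSPAN estimation

Let $\mathcal O_m(a)$, $m=1,2$, be the set of $p_m\times a$ matrices with orthonormal columns and row norms at most $\mu_m$. The choice $\mu_m=1$ imposes no constraint. We assume throughout that $R\in\mathcal O_1(r_1)$ and $C\in\mathcal O_2(r_2)$.

With $M=I_N-P_{\mathbb X}$ and $B=\widetilde C\otimes\widetilde R$, define
$$(\widehat R,\widehat C)\in\mathop{\arg\min}_{\widetilde R\in\mathcal O_1(r_1),\ \widetilde C\in\mathcal O_2(r_2)}\ \log\det(B'MB),\tag{2.2}$$
and estimate the common component by $\widehat Z_t=P_{\widehat R}X_tP_{\widehat C}$.

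The criterion depends on the data only through $\mathcal M(\mathbb X)$. It is therefore unchanged if $\mathbb X$ is multiplied on the right by any invertible matrix, for example if the data are replaced by $X_1,\Delta X_2,\ldots,\Delta X_T$. Computing the Gram determinant of $(\mathbb X,B)$ in two ways gives
$$\det(\mathbb X'\mathbb X)\det(B'MB)=\det\{\mathbb X'(I-P_B)\mathbb X\}.\tag{2.3}$$
Hence (2.2) is the maximum likelihood estimator for i.i.d. Gaussian error paths with an unrestricted covariance matrix.

To select the factor numbers, fix $K\ge r_1\vee r_2$. Let $\ell(a,b)$ be the infimum of the criterion over $\mathcal O_1(a)\times\mathcal O_2(b)$, with $\ell(0,0)=0$. For a penalty $g>0$, set
$$(\widehat r_1,\widehat r_2)\in\mathop{\arg\min}_{(a,b)\in\{(0,0)\}\cup\{1,\ldots,K\}^2}\ \{\ell(a,b)+(a+b)g\}.\tag{2.4}$$
No estimate of a variance or a long-run variance is needed.

### 2.3 Iterative computation

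Given $(R_n,C_n)$ with orthonormal columns, put $B_n=C_n\otimes R_n$ and $\Sigma_n=B_n'MB_n$. Solve the linear least squares problem
$$\min_{x,y}\ \big\|M(B_n+C_n\otimes x+y\otimes R_n)\Sigma_n^{-1/2}\big\|_F\quad\text{subject to}\quad R_n'x=0,\ \ C_n'y=0,\tag{2.5}$$
where $x$ is $p_1\times r_1$ and $y$ is $p_2\times r_2$. Let $R_{n+1}$ and $C_{n+1}$ be orthonormal bases of $\mathcal M(R_n+x)$ and $\mathcal M(C_n+y)$.

For a filter-invariant starting value, take any Frobenius-orthonormal basis $\check X_1,\ldots,\check X_T$ of the span of the data. The *spectral start* consists of the $r_1$ leading eigenvectors of $\sum_t\check X_t\check X_t'$ and the $r_2$ leading eigenvectors of $\sum_t\check X_t'\check X_t$.

## 3. Large-sample theory

### 3.1 Convergence theory for mSPAN estimation

Let $h_{ij}$ be the diagonal element of $P_{\mathbb E}$ belonging to entry $(i,j)$. These leverages have average $T/N$ when $\mathbb E$ has rank $T$. Let $\bar h$ be their largest average over a single row or column of the array. We require **either** of the following assumptions. Each defines a deterministic sequence $d$.

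**Assumption 3.1.**

*(i) $\mathbb E$ has rank $T$ almost surely. The entries can be partitioned into clusters of bounded size such that the law of $\mathbb E$ is unchanged when all paths in any one cluster are multiplied by $-1$.*

*(ii) $\mu_m^2=K_0/p_m$, $m=1,2$, for a constant $K_0$.*

*(iii) $(p+N\bar h)\log N=O_P(d)$ for some $d=o(N)$.*

**Assumption 3.2.** *$\mathbb E$ is centered Gaussian and $T=o(N)$. For some positive definite $\Gamma_0$ and a constant $c_0>0$,*
$$\mathrm{Cov}\{\mathrm{vec}(\mathbb E)\}\preceq\Gamma_0\otimes I_N,\qquad \mathsf E(\mathbb E'\mathbb E)/N\succeq c_0\Gamma_0 .$$
*In this case $d=T+p$.*

**Remark 3.1.** (i) Assumption 3.1(i) concerns the sign of a whole path and places no restriction on moments or persistence. Part (ii) requires delocalized loadings, although the factors may be weak. Part (iii) prevents a single row or column from holding too much of the leverage.

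(ii) If the paths are i.i.d. from *any* symmetric density on $\mathbb R^T$, then (iii) holds with $d=(T+p\log N)\log N$, provided this is $o(N)$; see Lemma B.4. Each entry may then draw its own autoregressive roots, memory parameter, break dates and tail index.

(iii) Assumption 3.2 allows general weak dependence across entries and dates after the unknown filter $\Gamma_0^{-1/2}$. It needs no constraint on the loadings.

Write $\widehat\Gamma=\mathbb E'\mathbb E/N$. In this section, $\Gamma$ denotes either $\widehat\Gamma$ itself or, if second moments exist, any deterministic positive definite matrix with $\Gamma\succeq\mathsf E\widehat\Gamma$.

**Theorem 3.1.** *Suppose that Assumption 3.1 or 3.2 holds and $k\ge1$.*

*(i) If $\lambda(\Gamma)>0$, the estimator (2.2) satisfies*
$$L_\Gamma=O_P\Big(p+\frac{d^2}{\lambda(\Gamma)}\Big),\qquad \delta=O_P\Big(\sqrt{\frac p{\lambda(\Gamma)}}+\frac d{\lambda(\Gamma)}\Big).\tag{3.1}$$

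*(ii) With no condition on the signal,*
$$\sup_{w\ne0}\frac{\|\sum_tw_t(\widehat Z_t-Z_t)\|_F}{\|\sum_tw_tE_t\|_F}=O_P\big(\sqrt{d/N}\big).$$

**Remark 3.2.** When $\lambda(\Gamma)\gtrsim d^2/p$, part (i) gives $L_\Gamma=O_P(p)$. By Theorem 4.2(ii), this order is optimal even for i.i.d. Gaussian paths with known covariance. No eigengap or bound on a condition number is assumed. Part (ii) covers all dates, in levels and in differences, simultaneously.

**Theorem 3.2.** *Suppose that Assumption 3.1 or 3.2 holds, $g\to0$ and $Ng/d\to\infty$. If $k\ge1$, suppose also that $\lambda(\Gamma)/(Ng)\to\infty$ in probability. Then*
$$\mathsf P(\widehat r_1=r_1,\ \widehat r_2=r_2)\to1 .$$
*In particular, when there are no factors, none is selected w.p.a.1.*

**Remark 3.3.** No such theorem holds for vector factor models. Give an arbitrarily strong factor independent random signs as loadings, and add i.i.d. Gaussian error paths. The observed paths are then i.i.d. and symmetric, so their law is exactly that of a model without factors in Remark 3.1(ii). The Kronecker structure of the loadings is thus what identifies the factors.

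### 3.2 Common trends and idiosyncratic unit roots

We now specialize to the setting of Li, Yan and Yao (2025). Let
$$e_{t,ij}=\rho_{ij}e_{t-1,ij}+\varepsilon_{t,ij},\quad e_{0,ij}=0,\qquad F_t=\zeta_1+\cdots+\zeta_t+Y_t .\tag{3.2}$$

**Assumption 3.3.**

*(i) Each $\rho_{ij}$ either equals one or satisfies $|\rho_{ij}|\le\bar\rho$, for a constant $\bar\rho<1$. The $N$-dimensional innovation process is centered, stationary and Gaussian, and the eigenvalues of its spectral density are bounded away from zero and infinity.*

*(ii) The $\zeta_t$ are i.i.d. centered Gaussian matrices, independent of the arbitrary process $\{Y_t\}$, and*
$$\sigma:=\lambda_{\min}(\mathsf E\zeta_1\zeta_1')\wedge\lambda_{\min}(\mathsf E\zeta_1'\zeta_1)>0 .$$

*(iii) $2k\le T=o(N)$.*

Let $\omega$ be the fraction of entries with a unit root, and $\omega^*$ the largest such fraction within one row or column. Put $\tau=T^2\wedge(T/\sqrt\omega)$.

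**Theorem 3.3.** *Suppose that Assumption 3.3 and one of the following conditions hold.*

*(a) Either $\omega=0$ or $\omega$ is bounded away from zero. In this case $d=T+p$.*

*(b) $0<\omega\le1/2$, the $N$ innovation processes are i.i.d., Assumption 3.1(ii) holds, and*
$$d:=\{(1+\omega^*/\sqrt\omega)T+p\log N\}\log N=o(N).$$

*Then the estimator (2.2) satisfies*
$$\delta=O_P\Big(\sqrt{\frac p{\sigma\tau}}+\frac d{\sigma\tau}\Big),$$
*and (2.4) is consistent whenever $g\to0$ and $d\ll Ng\ll\sigma\tau$.*

**Remark 3.4.** (i) The covariance of $\mathrm{vec}(\zeta_1)$ may be singular, so the factors may be cointegrated. Consider the error-correction model
$$\Delta F_t=\alpha_1\beta_1'F_{t-1}\beta_2\alpha_2'+V_t,$$
with a fixed initial value, nondegenerate i.i.d. Gaussian $V_t$, and cointegration ranks below $r_1$ and $r_2$. Split off from $\mathrm{vec}(V_t)$ an independent Gaussian component with covariance proportional to $I-P_{\beta_2\otimes\beta_1}$. This component is never corrected, so it accumulates as in (3.2). If the unnormalized loadings have strengths $\alpha_R$ and $\alpha_C$, then $\sigma\asymp p_1^{\alpha_R}p_2^{\alpha_C}$.

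(ii) Take $p_1\asymp p_2\asymp T\asymp n$ and $\alpha_R=\alpha_C=\alpha\in(0,1]$. The bounds on $\delta$ compare as follows.

| Unit-root entries | Li, Yan and Yao (Theorems 3.1, 3.4) | mSPAN, any $\alpha>0$ |
|---|---|---|
| none | $n^{1/2-2\alpha}$ (mPCA, $\alpha>1/2$) | $n^{-\alpha-1/2}$ |
| an $n^\beta\times n^\beta$ block, $0\le\beta<1$, as in (b) | $n^{3/2-2\alpha}$ (mPANIC, $\alpha>3/4$) | $n^{-\alpha-(1-\beta)/2}$ |
| a positive fraction | $n^{3/2-2\alpha}$ (mPANIC, $\alpha>3/4$) | $n^{-\alpha}$ |

The last column is achieved by one estimator that is not told which case applies. The two sets of assumptions are not nested: the earlier bounds require neither Gaussianity nor $T=o(N)$.

### 3.3 Convergence of the iteration

Let $\lambda_*(\Gamma)=\lambda_{\min}\{\mathcal I(\Gamma)\}$.

**Theorem 3.4.** *Suppose that Assumption 3.1 or 3.2 holds and $\lambda_*(\Gamma)/N\to\infty$ in probability.*

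*(i) If $\delta(R_0,C_0)=o_P(1)$, then w.p.a.1 all iterates of (2.5) are well defined and, uniformly in $n$,*
$$L_\Gamma(R_n,C_n)=O_P\Big(p+\frac{d^2}{\lambda_*(\Gamma)}+2^{-n}\,\mathrm{tr}\,\mathcal I(\Gamma)\Big).$$

*(ii) If the error paths are i.i.d. Gaussian, the spectral start satisfies $\delta(R_0,C_0)=o_P(1)$.*

The start may depend on the same data. For instance, mPANIC can be used wherever it is consistent.

## 4. Efficiency with unrestricted serial covariance

We now allow $T$ to be proportional to $N$ and determine the exact risk.

**Assumption 4.1.** *The factors are deterministic, $T\ge k\ge1$, and $\mu_1=\mu_2=1$. The rows of $\mathbb E$ are i.i.d. $\mathsf N(0,\Gamma)$, where $\Gamma$ is an arbitrary positive definite matrix.*

Let $\nu=r_1(p_1-r_1)+r_2(p_2-r_2)$ be the number of free parameters in the two loading spaces.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds, $T/N\to\gamma\in[0,1)$, and $\lambda(\Gamma)/(T+p)\to\infty$. Then*
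$$\frac{L_\Gamma(\widehat R,\widehat C)}{\nu}\ \xrightarrow{P}\ \frac1{1-\gamma}.$$

For a positive semidefinite $k\times k$ matrix $\mathcal I$, let $\mathcal P(\mathcal I)$ be the set of parameters $(R,C,\Phi,\Gamma)$ with $\Phi'\Gamma^{-1}\Phi=\mathcal I$. The quantities $J_R$, $J_C$ and $\lambda$ are constant on this set. The infima below are over all estimators of loading spaces of dimensions $r_1$ and $r_2$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds.*

*(i) If $T/N\to\gamma\in[0,1)$, then for every sequence $\mathcal I$ with $\lambda/p\to\infty$,*
$$\lim_{m\to\infty}\ \liminf\ \inf_{\widetilde R,\widetilde C}\ \sup_{\mathcal P(\mathcal I)}\ \mathsf E\Big(\frac{L_\Gamma}\nu\wedge m\Big)\ \ge\ \frac1{1-\gamma}.$$

*(ii) If $\Gamma$ is known, the bound in (i) holds with right-hand side $1$.*

*(iii) If $T\ge N+k$, then for every $\mathcal I$, however large,*
$$\inf_{\widetilde R,\widetilde C}\ \sup_{\mathcal P(\mathcal I)}\ \mathsf E\,\delta^2\ \ge\ r_1\Big(1-\frac{r_1}{p_1}\Big)+r_2\Big(1-\frac{r_2}{p_2}\Big).$$
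*This is the risk of choosing both spaces uniformly at random.*

**Remark 4.1.** Theorem 4.1 holds along every parameter sequence satisfying its conditions. Hence mSPAN attains the bound in (i) whenever $\lambda\gg T+p$, and it is asymptotically minimax, constant included. When $T=o(N)$, part (ii) shows that knowing the entire serial covariance matrix would bring no first-order gain. Part (iii) shows that a restriction of the form $T\lesssim p_1p_2$ is inherent in the problem. The factor $1-\gamma$ parallels the classical loss from estimating a covariance matrix in adaptive arrays (Reed, Mallett and Brennan, 1974).

## 5. Conclusion

The row and column structure of a matrix time series can identify common factors without a model for persistence. Under either of our two noise assumptions, one filter-invariant estimator adapts to the best common filter and avoids spurious factors. For i.i.d. Gaussian paths and $\lambda\gg T+p$, it is asymptotically minimax for every limit of $T/(p_1p_2)$ below one.

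Two computational questions remain. We do not give a polynomial-time algorithm when $\lambda_*(\Gamma)=O(N)$, and the spectral start is justified only for i.i.d. Gaussian paths. Finite-sample performance is not studied here.

## Appendix A: Proofs of the main results

We condition on the factors, except in the proof of Theorem 3.3. Put
$$Q=\mathbb E(\mathbb E'\mathbb E)^{-1/2},\qquad \Psi=(\mathbb E'\mathbb E)^{-1/2}\Phi,\qquad H=QO,$$
where the columns of $O$ form an orthonormal basis of $\mathcal M(\Psi)$. Then $\mathbb X(\mathbb E'\mathbb E)^{-1/2}=A\Psi'+Q$ and $\Psi'\Psi=\mathcal I(\widehat\Gamma)/N$.

Let $\mathcal K_m=\{x\in\mathbb R^{p_m}:\|x\|\le2,\ \|x\|_\infty\le2\mu_m\}$. For a matrix $V$ with $N$ rows, let $\mathcal N(V)$ be the smallest number with the following two properties.

- For all $x,y$ and all unit vectors $u\in\mathcal M(R)$, $v\in\mathcal M(C)$, we have $\|V'(v\otimes x)\|\le\mathcal N(V)\|x\|$ and $\|V'(y\otimes u)\|\le\mathcal N(V)\|y\|$.
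- For all $x\in\mathcal K_1$ and $y\in\mathcal K_2$, we have $\|V'(y\otimes x)\|\le\mathcal N(V)(\|x\|+\|y\|)$.

By Lemma B.3, under Assumption 3.1 or 3.2,
$$\eta:=\mathcal N(Q)^2=O_P(d/N)=o_P(1),\qquad \theta:=\mathcal N(H)=O_P\big(\sqrt{p/N}\big).\tag{A.1}$$

For any $p_1\times p_2$ matrix $Z$,
$$\|Z-P_{\widetilde R}ZP_{\widetilde C}\|_F^2=\|(I-P_{\widetilde R})Z\|_F^2+\|Z(I-P_{\widetilde C})\|_F^2-\|(I-P_{\widetilde R})Z(I-P_{\widetilde C})\|_F^2,\tag{A.2}$$
and the last squared norm is at most each of the preceding two. With $\Omega(B)=A'(I-P_B)A$, it follows that
$$\mathrm{tr}\{\Omega(B)\mathcal I(\Gamma)\}\le L_\Gamma\le2\,\mathrm{tr}\{\Omega(B)\mathcal I(\Gamma)\},\qquad \mathrm{tr}\,\Omega(B)\asymp\delta^2 .\tag{A.3}$$

Finally, let $\Gamma\succeq\mathsf E\widehat\Gamma$ and $W=\Gamma^{-1}\Phi\{\mathcal I(\Gamma)^+\}^{1/2}$, where $+$ denotes the pseudoinverse. For every $z$,
$$z'\mathcal I(\Gamma)z=\|W'\Phi z\|^2\le\mathrm{tr}(W'\widehat\Gamma W)\,z'\mathcal I(\widehat\Gamma)z,$$
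and $\mathsf E\,\mathrm{tr}(W'\widehat\Gamma W)\le k$. Hence
$$\mathcal I(\Gamma)\preceq O_P(1)\,\mathcal I(\widehat\Gamma).\tag{A.4}$$
Partial traces preserve this ordering, so it suffices to prove Theorems 3.1 and 3.2 for $\Gamma=\widehat\Gamma$.

**Proof of Theorem 3.1.** We work on the event that $\eta$ is smaller than a suitable constant. By Lemma B.1(a), $(I-P_A)Q$ has rank $T$, and hence so does $\mathbb X$. By (2.3), the criterion differs by a term free of $B$ from $\log\det\mathcal G(B)$, where
$$\mathcal G(B)=I-Q'P_BQ+U'U+U'Q+Q'U,\qquad U=(I-P_B)A\Psi'.$$
Write $u=\|U\|_F$. Since $U$ has rank at most $k$, we have $u\asymp\|U\|$. By (A.3), $L_{\widehat\Gamma}\le2Nu^2$.

*Step 1: a global bound.* For a unit vector $w$, Lemma B.1(a) and (b) give
$$w'\mathcal G(B)w\ \ge\ 1-c_1\eta+\|Uw\|^2-c_1\sqrt\eta\,\|Uw\|\ \ge\ 1-c_2\eta+\tfrac12\|Uw\|^2 .$$
At most $3K^2$ eigenvalues of $\mathcal G(B)$ differ from one. Therefore, for all admissible candidates of dimensions at most $K$,
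$$\log\det\mathcal G(B)\ \ge\ \log\big(1+\tfrac12\|U\|^2\big)-c_3\eta .\tag{A.5}$$
Also, $\mathcal G(A)=I-Q'P_AQ$ has determinant at most one. The minimizer $B$ thus satisfies $u^2\lesssim\eta$.

The matrix with columns $\mathrm{vec}(\widehat Z_t-Z_t)$ equals $(P_BQ-U)(\mathbb E'\mathbb E)^{1/2}$, and $\|P_BQ-U\|\lesssim\sqrt\eta$. This proves (ii).

*Step 2: a local bound.* At the minimizer, put
$$D=\mathcal G(B)-\mathcal G(A)=U'U+U'Q+Q'U-Q'(P_B-P_A)Q.$$
This matrix has bounded rank, and Lemma B.1 and Step 1 give $\|D\|_F\lesssim\sqrt\eta\,u+\eta\delta\lesssim\eta$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$0\ \ge\ \log\det\mathcal G(B)-\log\det\mathcal G(A)\ \ge\ \mathrm{tr}\{\mathcal G(A)^{-1}D\}-c_4(\eta u^2+\eta^2\delta^2).\tag{A.6}$$

We bound the trace term by term. Since $\mathcal G(A)\preceq I$, the term $U'U$ contributes at least $u^2$. By Lemma B.1(c), the last term of $D$ contributes $O(\eta\delta)$. For the cross terms, use
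$$\mathcal G(A)^{-1}=I+Q'A(I-A'QQ'A)^{-1}A'Q,\qquad U=UOO'.$$
The identity matrix contributes $\mathrm{tr}(U'Q)=\mathrm{tr}(O'U'H)=O(\theta u)$, by Lemma B.1(b). The other part contains the factor $A'QU'=(A'H)O'U'$, whose norm is $O(\theta u)$ by Lemma B.1(a).

Thus (A.6) gives $u^2\lesssim\theta u+\eta\delta$. Since $\delta^2\le2Nu^2/\lambda(\widehat\Gamma)$, we obtain $u\lesssim\theta+\eta\{N/\lambda(\widehat\Gamma)\}^{1/2}$, and so
$$L_{\widehat\Gamma}\lesssim N\theta^2+(N\eta)^2/\lambda(\widehat\Gamma).$$
Now (3.1) follows from (A.1). ∎

**Proof of Theorem 3.2.** The bound (A.5) also holds for the empty candidate, with $P_B=0$, and for $k=0$, with $U=0$. At the true dimensions the minimum of $\log\det\mathcal G$ is at most zero.

If $a\ge r_1$, $b\ge r_2$ and $(a,b)\ne(r_1,r_2)$, the penalized criterion exceeds its value at the truth by at least $g-c_3\eta$. This is positive w.p.a.1.

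If $a<r_1$ or $b<r_2$, then $\delta\ge1$, so $\|U\|^2\ge\lambda(\widehat\Gamma)/(2kN)$. The excess is then at least
$$\log\{1+\lambda(\widehat\Gamma)/(4kN)\}-c_3\eta-2Kg,$$
which is also positive w.p.a.1. ∎

**Proof of Theorem 3.3.** Let $\Gamma_W=(s\wedge t)_{s,t\le T}$. Its eigenvalues are
$$\gamma_l=\Big[4\sin^2\frac{(2l-1)\pi}{4T+2}\Big]^{-1}\asymp\frac{T^2}{l^2}.$$
Up to constants in the semidefinite order, the covariance of all the errors is block diagonal across entries. The block is $I_T$ for a stable entry and $\Gamma_W\succeq I_T/4$ for a unit-root entry. We may therefore take $\Gamma=c(I+\omega\Gamma_W)$ for a constant $c$.

*Step 1: the noise assumptions.* In case (a), Assumption 3.2 holds with $\Gamma_0$ a multiple of $I_T$ or of $\Gamma_W$.

In case (b), Assumption 3.1(i) holds with singleton clusters. Write $\mathbb E'\mathbb E=G_0+G_1$, separating the stable and unit-root entries. By the singular value bound in the proof of Lemma B.3, $G_0\succeq c_1NI$ w.p.a.1. Each stable entry then has leverage at most its squared path length divided by $c_1N$. This is $O_P\{(T+\log N)/N\}$, uniformly over entries.

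On the same event, the unit-root leverages sum to at most $\mathrm{tr}\{G_1(c_1NI+G_1)^{-1}\}$. This trace is concave and increasing in $G_1$, so its expectation is bounded by a constant times
$$\sum_l(1\wedge\omega\gamma_l)\lesssim T\sqrt\omega .$$
The $\omega N$ unit-root leverages are exchangeable. Lemma B.4 now gives
$$N\bar h=O_P\{(1+\omega^*/\sqrt\omega)T+p\log N\},$$
which verifies Assumption 3.1(iii).

*Step 2: the signal.* Let $n=2k\vee\lceil T\sqrt\omega\rceil$ and $\Lambda=\mathrm{diag}(\gamma_1,\ldots,\gamma_n)$, and let $V$ contain the corresponding eigenvectors. Since $\gamma_n/(1+\omega\gamma_n)\asymp\tau/n$,
$$\Gamma^{-1}\succeq c_2(\tau/n)V\Lambda^{-1}V'.$$

Let $\Sigma_\zeta=\mathrm{Cov}\{\mathrm{vec}(\zeta_1)\}$, and choose an invertible $\Theta$ with $\Theta'\Sigma_\zeta\Theta=\mathrm{diag}(I_q,0)$. Conditionally on $\{Y_t\}$, the first $q$ columns of $\Upsilon=\Lambda^{-1/2}V'\Phi\Theta$ are independent standard Gaussian vectors plus fixed shifts, and the others are fixed.

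For $j\le q$, let $s_j$ be the distance from column $j$ to the span of the other columns. Then $s_j^2$ stochastically dominates $\chi^2_{n-k+1}$, and $|z_j|s_j\le\|\Upsilon z\|$ for every $z$. Hence $\mathrm{diag}(I_q,0)\preceq O_P(1/n)\Upsilon'\Upsilon$, which gives
$$\tau\Sigma_\zeta\preceq O_P(1)\,\mathcal I(\Gamma).$$
Taking partial traces yields $\sigma\tau\le O_P(1)\lambda(\Gamma)$. Theorems 3.1 and 3.2 complete the proof. ∎

**Proof of Theorem 3.4.** (i) Put $S=\Psi'\Psi$, $s=\lambda_{\min}(S)$ and $\vartheta=\theta+\eta s^{-1/2}$. By (A.4), $s\to\infty$ in probability. Take $O=\Psi S^{-1/2}$, complete it to an orthogonal matrix $(O,O_\perp)$, and put $Q_0=QO_\perp$.

The data span is generated by $Q_0$ and $A+HS^{-1/2}$. Therefore
$$P_{\mathbb X}=Q_0Q_0'+P_V,\qquad V=(I-Q_0Q_0')A+HS^{-1/2},\qquad\|V-A\|=o_P(1).\tag{A.7}$$
Moreover, $\Xi:=MA=-MHS^{-1/2}$, so $\Xi'\Xi\preceq S^{-1}$.

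*Step 1: geometry.* Let $\mathcal T_B$ be the range of the projection
$$P_{\widetilde C}\otimes(I-P_{\widetilde R})+(I-P_{\widetilde C})\otimes P_{\widetilde R}.$$
For unit vectors $b\in\mathcal T_A$ and $h\in\mathcal M(H)$, we have $A'b=0$ and $Q_0'h=0$. The definition of $\mathcal N$ gives
$$\|Q_0'b\|\lesssim\sqrt\eta,\quad |b'h|\lesssim\theta,\quad \|V'b\|\lesssim\eta+\theta s^{-1/2},\quad\|V'h\|\lesssim\theta+s^{-1/2}.$$
Thus $\|Mb\|$ and $\|Mh\|$ are $1-o_P(1)$, and $|b'Mh|\lesssim\vartheta$.

The projections onto $\mathcal T_B$ and $\mathcal T_A$ differ by $O(\delta)$. Consequently, w.p.a.1, for every candidate with $\delta$ below a fixed constant, every $b\in\mathcal T_B$ and every $z$,
$$\|Mb\|\ge\|b\|/2,\qquad|b'\Xi z|\lesssim(\vartheta+\delta)\|b\|\,\|\Xi z\|.\tag{A.8}$$
On this event $\Xi$ also has full column rank.

*Step 2: one iteration.* Let $(\widetilde R,\widetilde C)$ be such a candidate. Write
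$$R(\widetilde R'R)^{-1}=\widetilde R+x_*,\qquad C(\widetilde C'C)^{-1}=\widetilde C+y_*,$$
so that $\widetilde R'x_*=0$, $\widetilde C'y_*=0$ and $\|x_*\|+\|y_*\|\lesssim\delta$. Put $\Theta=(\widetilde C'C)^{-1}\otimes(\widetilde R'R)^{-1}$ and $\Delta_*=\widetilde C\otimes x_*+y_*\otimes\widetilde R$. Then
$$A\Theta-B=(I-P_B)A\Theta=\Delta_*+y_*\otimes x_*,\qquad\|(y_*\otimes x_*)z\|\lesssim\delta\|\Delta_*z\|.$$
Since $MB=\Xi\Theta-M\Delta_*-M(y_*\otimes x_*)$, (A.8) shows that $\Sigma=B'MB$ satisfies
$$z'\Sigma z\asymp\|\Xi\Theta z\|^2+\|\Delta_*z\|^2\asymp z'\Theta'\{\Xi'\Xi+\Omega(B)\}\Theta z .\tag{A.9}$$

In particular, $\Sigma$ is positive definite, and (2.5) has a unique solution $(x,y)$. Put $e=\widetilde C\otimes(x-x_*)+(y-y_*)\otimes\widetilde R$. The normal equation in the direction $e$ reads
$$\|Me\Sigma^{-1/2}\|_F^2=-\big\langle Me\Sigma^{-1/2},\ \{\Xi\Theta-M(y_*\otimes x_*)\}\Sigma^{-1/2}\big\rangle .$$
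By (A.8) and (A.9), $\|e\Sigma^{-1/2}\|_F\lesssim\vartheta+\delta$. As $\Sigma\preceq I$, both $x$ and $y$ are bounded. Next,
$$A\Theta-(\widetilde C+y)\otimes(\widetilde R+x)=(\widetilde C+y_*)\otimes(x_*-x)+(y_*-y)\otimes(\widetilde R+x),$$
and the right side applied to $z$ has norm $\lesssim\|ez\|$. The next iterate $B^+$ therefore satisfies
$$\Theta'\Omega(B^+)\Theta\preceq c_1e'e\preceq c_2(\vartheta+\delta)^2\Sigma .$$
Writing $\Omega_n=\Omega(B_n)$ and using (A.3) and (A.9), we obtain
$$\Omega_{n+1}\preceq c_3(\vartheta^2+\mathrm{tr}\,\Omega_n)(\Xi'\Xi+\Omega_n).\tag{A.10}$$

*Step 3: the recursion.* The quantities $\vartheta$, $\|\Xi\|$ and $\mathrm{tr}\,\Omega_0$ are $o_P(1)$. By induction, w.p.a.1 all iterates stay in the neighbourhood of Step 1 and satisfy $\mathrm{tr}\,\Omega_{n+1}\le(\vartheta^2+\mathrm{tr}\,\Omega_n)/4$. Hence $\mathrm{tr}\,\Omega_n\le\vartheta^2+4^{-n}$.

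Let $v_n=\mathrm{tr}\{\Omega_n\mathcal I(\Gamma)\}$. By (A.4), $\mathrm{tr}\{\Xi'\Xi\,\mathcal I(\Gamma)\}=O_P(N)$, so (A.10) gives
$$v_{n+1}\le v_n/2+O_P(N)(\vartheta^2+4^{-n}).$$
Thus $v_n\le2^{-n}v_0+O_P(N)(\vartheta^2+2^{-n})$. The claim follows from (A.3), because $N\vartheta^2=O_P\{p+d^2/\lambda_*(\Gamma)\}$ and $v_0\vee N\le\mathrm{tr}\,\mathcal I(\Gamma)$ w.p.a.1.

(ii) The matrix $\sum_t\check X_t\check X_t'$ is a partial trace of $P_{\mathbb X}$. By (A.7),
$$P_{\mathbb X}=Q_0Q_0'+P_A+(P_V-P_A).$$
The last term has nuclear norm $o_P(1)$, and so does its partial trace. The partial trace of $P_A$ is $r_2P_R$.

For i.i.d. Gaussian paths, $Q$ is uniformly distributed and independent of $\mathbb E'\mathbb E$, so $Q_0$ is uniformly distributed too. Apply Lemma B.5 with $\Pi=I_{p_2}\otimes x$, for $x$ in a $1/4$-net of the unit sphere. It shows that the partial trace of $Q_0Q_0'$ is, in operator norm,
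$$\frac{T-k}{p_1}I+O_P\big(\sqrt{T/N}+p_1/N\big).$$
The leading $r_1$-dimensional eigenspace is therefore consistent. The argument for columns is the same. ∎

**Proof of Theorem 4.1.** By invariance we may take $\Gamma=I$.

*Step 1: a canonical form.* Write $\mathbb X=AY'+W$, where $Y=\Phi+\mathbb E'A$ and $W=(I-P_A)\mathbb E$ are independent. Define $S$, $H$, $Q_0$ and $\mathcal G$ as before, with $(Y,W)$ in place of $(\Phi,\mathbb E)$. Then $(H,Q_0)$ is a uniformly distributed orthonormal frame in $\mathcal M(A)^\perp$, independent of $S=Y'(W'W)^{-1}Y$. After a rotation, the normalized data are $(AS^{1/2}+H,\ Q_0)$.

Given $Y$, the matrix $S^{-1}$ is Wishart with $N-T$ degrees of freedom and scale $(Y'Y)^{-1}$ (Muirhead, 1982, Theorem 3.2.11). Hence $(N-T)S$ lies between $\{1\pm o_P(1)\}Y'Y$. Since $\|\mathbb E'A\|_F^2=O_P(T)=o_P(\lambda)$, the partial traces of $Y'Y$ lie between $\{1\pm o_P(1)\}J_R$ and between $\{1\pm o_P(1)\}J_C$.

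Put $U=(I-P_B)AS^{1/2}$ and $u=\|U\|_F$. By (A.2), uniformly over candidates and w.p.a.1,
$$L_\Gamma=\{1+o_P(1)+O(\delta^2)\}(N-T)u^2,\qquad\delta^2\lesssim Nu^2/\lambda .\tag{A.11}$$

Uniformly over unit vectors $b$ that vectorize matrices of rank at most $2r_1$, we have
$$\|Q_0'b\|^2=\gamma\|(I-P_A)b\|^2+o_P(1),\quad\|Q_0'b\|^2=O_P\Big(\frac{T+p}N\Big),\quad\|H'b\|\le\theta_0,\tag{A.12}$$
where $\theta_0=O_P(\sqrt{p/N})$. To see this, apply Lemma B.5, with $t$ a large multiple of $\sqrt{p/N}$, to the vectors $y\otimes x$ and their pairwise sums and differences. Here $x$ and $y$ range over $1/8$-nets of the unit spheres, so there are $e^{O(p)}$ such vectors. Polarization and multilinearity extend the bounds to all pairs of rank-one matrices. The singular value decomposition then gives (A.12).

*Step 2: expansion of the criterion.* Let $\Pi=I-Q_0Q_0'$ and $\Pi_B=\Pi-\Pi B(B'\Pi B)^{-1}B'\Pi$. By (A.12), $B'\Pi B\succeq\{1-\gamma-o_P(1)\}I$. The Gram determinant of $(Q_0,B,AS^{1/2}+H)$ factorizes as
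$$\det\mathcal G(B)=\det(B'\Pi B)\,\det\{(U+H)'\Pi_B(U+H)\},$$
and it equals one at $B=A$. Since $Q_0'A=0$ and $\|(I-P_A)B\|\lesssim\delta$,
$$|\log\det(B'\Pi B)|=O_P\{(T+p)/N\}\,\delta^2=o_P(1)u^2 .\tag{A.13}$$
Similarly, $\Pi H=H$ and $\|H'B\|\lesssim\theta_0\delta$ give
$$H'\Pi_BH=I+O(\theta_0^2\delta^2),\qquad U'\Pi_BH=U'H+O(u\theta_0\delta),\qquad\|U'H\|\le\theta_0u .$$

For $b\in\mathcal M(U)$ we have $B'b=0$ and $\|P_Ab\|\lesssim\delta\|b\|$. Also $\|\Pi_Bb\|=\min_z\|\Pi(b-Bz)\|$, so (A.12) yields
$$\{1-\gamma-o_P(1)\}\|b\|^2\le\|\Pi_Bb\|^2\le\|\Pi b\|^2\le\{1-\gamma+o_P(1)+O(\delta^2)\}\|b\|^2 .$$

It follows that $(U+H)'\Pi_B(U+H)\succeq(1-c_1\theta_0^2)I+c_2U'U$. At the minimizer, therefore,
$$\log(1+c_3u^2)\lesssim\theta_0^2+|\log\det(B'\Pi B)|.$$
The right side is $O_P(1)$, so $u=O_P(1)$. Then (A.13) gives $u=O_P(\sqrt{p/N})$, and (A.11) gives $\delta=o_P(1)$.

For each fixed $m$, uniformly over candidates with $u\le m\sqrt{p/N}$, the same estimates yield
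$$\log\det\mathcal G(B)=(1-\gamma)u^2+2\langle U,H\rangle+o_P(p/N).\tag{A.14}$$

*Step 3: linearization.* The space
$$\mathcal U=\{(C\otimes x+y\otimes R)S^{1/2}:\ R'x=0,\ C'y=0\}$$
has dimension $\nu$. For a candidate, let $U_1\in\mathcal U$ correspond to $x=(I-P_R)(I-P_{\widetilde R})R$ and $y=(I-P_C)(I-P_{\widetilde C})C$. Apply the identity
$$Z-P_{\widetilde R}ZP_{\widetilde C}=(I-P_{\widetilde R})Z+Z(I-P_{\widetilde C})-(I-P_{\widetilde R})Z(I-P_{\widetilde C})$$
to the matrices formed from the columns of $AS^{1/2}$. Since $\|P_R(I-P_{\widetilde R})\|$ and $\|P_C(I-P_{\widetilde C})\|$ are at most $\delta$, we get $\|U-U_1\|_F\lesssim\delta u$.

Conversely, an element $U_1\in\mathcal U$ of norm $O_P(\sqrt{p/N})$ has $\|x\|+\|y\|=o_P(1)$. For the candidate spanned by $R-x$ and $C-y$, we have $(I-P_{\widetilde R})R=(I-P_{\widetilde R})x$, and likewise for $C$. The same identity then gives $\|U-U_1\|_F=o_P(\|U_1\|_F)$.

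Given $S$, we may write $H=G(G'G)^{-1/2}$, where the $k$ columns of $G$ are independent standard Gaussian vectors in $\mathcal M(A)^\perp$. Then $\|H-G/\sqrt N\|_F=O_P(N^{-1/2})$ and $\|P_{\mathcal U}G\|_F^2\sim\chi^2_\nu$. Hence $\|P_{\mathcal U}H\|_F^2=\{1+o_P(1)\}\nu/N$.

Completing the square in (A.14) shows that the minimizer satisfies
$$U=-\frac{P_{\mathcal U}H}{1-\gamma}+o_P\big(\sqrt{p/N}\big).$$
Thus $u^2=\{1+o_P(1)\}\nu/\{N(1-\gamma)^2\}$, and (A.11) completes the proof. ∎

**Proof of Theorem 4.2.** Let $G_0$ and $G_1$ be independent standard Gaussian matrices of sizes $N\times(T-k)$ and $N\times k$. For a $(T-k)\times k$ matrix $b$, consider
$$\mathbb X=(G_0,\ A\mathcal I^{1/2}+G_0b+G_1).$$
The lower right $k\times k$ block of the resulting $\Gamma^{-1}$ is the identity, so this model belongs to $\mathcal P(\mathcal I)$ for every $b$.

Give $b$ i.i.d. $\mathsf N(0,v)$ entries. Conditionally on $G_0$, the last $k$ columns are then independent Gaussian vectors with covariance $I+vG_0G_0'$. By rotational invariance,
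$$\mathsf E(I+vG_0G_0')^{-1}=\kappa_vI,\qquad\lim_{v\to\infty}\kappa_v=(N-T+k)_+/N .$$
In this mixture, the Fisher information for a scalar parameter of $A$ is $\kappa_v\|(\partial A)\mathcal I^{1/2}\|_F^2$.

(i) Choose $v$, depending on the dimensions, so that $\kappa_v\to1-\gamma$. After rotating the bases, $J_R=\mathrm{diag}(a_1,\ldots,a_{r_1})$ with $a_1\ge\cdots\ge a_{r_1}$, and likewise for $J_C$. We describe the construction for rows; columns are treated in the same way, with parameter $y$.

For a $(p_1-r_1)\times r_1$ matrix $x$, let $V(x)=(I,x')'$, and let $R(x)=V(x)\Lambda(x)$ be its Gram–Schmidt orthonormalization. The matrix $\Lambda(x)$ is upper triangular and equals $I+O(\|x\|^2)$, and its partial derivatives are $O(\|x\|)$.

Give the $x_{il}$ independent cosine-squared priors on $|x_{il}|\le m/\sqrt{a_l}$. The prior information for $x_{il}$ is $\pi^2a_l/m^2$, and $\|x\|_F^2\lesssim m^2p/\lambda\to0$ on the support. The first $l-1$ columns of $R(x)$ do not depend on $x_{il}$. Since the $a_l$ decrease, the Fisher information for $x_{il}$ is
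$$\kappa_v\|(\partial R/\partial x_{il})J_R^{1/2}\|_F^2=\{1-\gamma+o(1)\}a_l .$$

The van Trees inequality (Gill and Levit, 1995) bounds a Bayes mean squared error below by the reciprocal of the sum of the average Fisher information and the prior information. Apply it to each coordinate, conditionally on the others. For any estimators $\widehat x,\widehat y$, the loss
$$L_0=\|(\widehat x-x)J_R^{1/2}\|_F^2+\|(\widehat y-y)J_C^{1/2}\|_F^2$$
satisfies
$$\mathsf EL_0/\nu\ \ge\ \{1-\gamma+\pi^2/m^2+o(1)\}^{-1}.\tag{A.15}$$

It remains to compare $L_0$ with $L_\Gamma$. Given $\widetilde R$, let $\widehat x$ minimize $f(x)=\|(I-P_{\widetilde R})V(x)J_R^{1/2}\|_F^2$ over the prior support, and define $\widehat y$ similarly. Then $L_0\le4m^2\nu$, and
$$\|(I-P_{\widetilde R})\{V(x)-V(\widehat x)\}J_R^{1/2}\|_F^2\ \le\ f(x)\ \le\ \{1+o(1)\}\|(I-P_{\widetilde R})R(x)J_R^{1/2}\|_F^2 .$$
The first inequality is the projection inequality for a convex set. The second holds because $J_R^{-1/2}\Lambda(x)^{-1}J_R^{1/2}=I+o(1)$, by triangularity and the ordering of the $a_l$.

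Put $\epsilon=(p/\lambda)^{1/4}$. If $\|P_{\widetilde R}-P_{R(0)}\|$ and $\|P_{\widetilde C}-P_{C(0)}\|$ are both at most $\epsilon$, then $L_\Gamma\ge\{1-o(1)\}L_0$, because the columns of $V(x)-V(\widehat x)$ are orthogonal to $R(0)$. Otherwise, $\delta\ge\epsilon/2$ eventually, and $L_\Gamma\ge\sqrt{\lambda p}/4\ge4m^2\nu$. In both cases,
$$(L_\Gamma/\nu)\wedge4m^2\ge\{1-o(1)\}L_0/\nu .$$
Combine this with (A.15) and let $m\to\infty$.

(ii) Whiten the data by the known $\Gamma$, and repeat the argument with $v=0$, for which $\kappa_v=1$.

(iii) Now $\kappa_v\to0$ as $v\to\infty$. For every $(R,C)$, the Kullback–Leibler divergence between the mixture and the same mixture without signal is $\kappa_v\,\mathrm{tr}(\mathcal I)/2$. By Pinsker's inequality, their total variation distance tends to zero uniformly in $(R,C)$.

Give $R$ and $C$ independent uniform priors. Without signal, any estimator is independent of them, and its risk equals the stated bound. Since $\delta^2$ is bounded, the claim follows on letting $v\to\infty$. ∎

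## Appendix B: Technical lemmas

We use Gaussian concentration, symmetrization, the contraction principle and the Efron–Stein inequality in their standard forms (Boucheron, Lugosi and Massart, 2013).

**Lemma B.1.** *Let $\widetilde R\in\mathcal O_1(a)$ and $\widetilde C\in\mathcal O_2(b)$, with $a,b\le K$. For every matrix $V$ with $N$ rows:*

*(a) $\|V'B\|\lesssim\mathcal N(V)$;*

*(b) $\|V'(I-P_B)Az\|\lesssim\mathcal N(V)\|(I-P_B)Az\|$ for all $z$;*

*(c) if $(a,b)=(r_1,r_2)$, then $\|V'(P_B-P_A)V\|\lesssim\mathcal N(V)^2\delta$.*

**Proof.** A vector of length at most one in $\mathcal M(R)$ or $\mathcal M(\widetilde R)$ has entries bounded by $\mu_1$, and similarly for columns. This gives (a).

For (b), write $Az=\mathrm{vec}(Z)$, with singular value decomposition $Z=\sum_ls_lu_lv_l'$. Put $x_l=(I-P_{\widetilde R})u_l\in\mathcal K_1$ and $y_l=(I-P_{\widetilde C})v_l\in\mathcal K_2$. Then
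$$Z-P_{\widetilde R}ZP_{\widetilde C}=\sum_ls_l(x_lv_l'+u_ly_l'-x_ly_l').$$
The left side of (b) is thus at most $2\mathcal N(V)\sum_ls_l(\|x_l\|+\|y_l\|)$. By (A.2), each $s_l\|x_l\|$ and $s_l\|y_l\|$ is at most $\|Z-P_{\widetilde R}ZP_{\widetilde C}\|_F$.

For (c), take principal vectors as bases, which leaves $P_A$ and $P_B$ unchanged. Corresponding columns of $A$ and $B$ are then $v\otimes u$ and $(v+y)\otimes(u+x)$, with $x\in\mathcal K_1$, $y\in\mathcal K_2$ and $\|x\|\vee\|y\|\le\sqrt2\,\delta$. Thus $\|V'(B-A)\|\lesssim\mathcal N(V)\delta$, and (c) follows from (a). ∎

**Lemma B.2.** *Let $V$ be a fixed $N\times m$ matrix with $m\le N$ and $V'V\preceq I$, and denote its rows by $v_{ij}'$. Let $\bar h$ bound every row and column average of the array $\|v_{ij}\|^2$. Form $V_\xi$ by multiplying the rows in each cluster of bounded size by a common random sign, independently across clusters. Under Assumption 3.1(ii),*
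$$\mathsf E\,\mathcal N(V_\xi)\lesssim\{(p/N+\bar h)\log N\}^{1/2}.$$
*If $m=1$, then $\mathsf E\,\mathcal N(V_\xi)\lesssim\sqrt{p/N}$.*

**Proof.** The functional $\mathcal N$ is a seminorm. Split $V$ into boundedly many matrices, each with at most one nonzero row per cluster. We may then assume that all signs $\xi_{ij}$ are independent. Put $\mu=\mu_1+\mu_2\asymp\sqrt{p/N}$.

*Step 1: the first property in the definition of $\mathcal N$.* For fixed $n_1\times n_2$ matrices $D_l$, Tropp (2015, Theorem 4.1.1) gives
$$\mathsf E\Big\|\sum_l\xi_lD_l\Big\|\le\Big\{2\Big(\Big\|\sum_lD_lD_l'\Big\|\vee\Big\|\sum_lD_l'D_l\Big\|\Big)\log(n_1+n_2)\Big\}^{1/2}.$$
Let $\iota_i$ denote coordinate vectors. For $|c_j|\le1$, it follows that
$$\mathsf E\Big\|\sum_{i,j}\xi_{ij}c_jv_{ij}\iota_i'\Big\|\le g_R:=\{2(1\vee p_2\bar h)\log(2N)\}^{1/2}.$$
Interchanging rows and columns gives the bound $g_C:=\{2(1\vee p_1\bar h)\log(2N)\}^{1/2}$. When $m=1$, a second-moment calculation allows $g_R=g_C=1$.

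Apply these bounds to the columns of $C/\mu_2$ and $R/\mu_1$. The first property then holds with a constant whose expectation is $\lesssim\mu_2g_R+\mu_1g_C$.

*Step 2: the second property at one scale.* Let
$$f(\epsilon)=\sup\{\|V_\xi'(y\otimes x)\|:\ x\in\mathcal K_1,\ y\in\mathcal K_2,\ \|x\|\vee\|y\|\le\epsilon\}.$$
For such $y$ and unit $w$, put $z_i(y,w)=\sum_j\xi_{ij}y_jv_{ij}'w$. These processes are independent across $i$, and $\sum_i\mathsf Ez_i^2\le4\mu_2^2$.

For $t>0$, the function $\psi(z)=\sup_{|a|\le2\mu_1}(az-ta^2/2)$ is $2\mu_1$-Lipschitz and satisfies $0\le\psi(z)\le z^2/(2t)$. Moreover,
$$f(\epsilon)\le t\epsilon^2/2+\sup_{y,w}\sum_i\psi(z_i).$$
Symmetrization and contraction, with new independent signs $\chi_i$, give
$$\mathsf Ef(\epsilon)\le\frac{t\epsilon^2}2+\frac{2\mu_2^2}t+4\mu_1\,\mathsf E\sup_{y,w}\sum_i\chi_iz_i(y,w).$$
The products $\chi_i\xi_{ij}$ are independent signs, so the last expectation is at most $\epsilon g_C$. Taking $t=2\mu_2/\epsilon$ yields
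$$\mathsf Ef(\epsilon)\le(2\mu_2+4\mu_1g_C)\epsilon .$$

*Step 3: all scales.* The variable $f(\epsilon)$ is a supremum of linear forms in $\xi$ whose coefficient vectors have length at most $4\mu_1\mu_2$. By the Efron–Stein inequality, its standard deviation is at most $6\mu_1\mu_2$. With $\epsilon_j=2^j\mu$,
$$\mathsf E\sup_{j\ge1}\frac{f(\epsilon_j)}{\epsilon_j}\le2\mu_2+4\mu_1g_C+\sum_{j\ge1}\frac{6\mu_1\mu_2}{2^j\mu}\lesssim\mu+\mu_1g_C .$$
Twice this supremum is a valid constant for all pairs with $\|x\|\vee\|y\|>\mu$. For the remaining pairs,
$$\|V_\xi'(y\otimes x)\|\le\|x\|\|y\|\le\mu(\|x\|+\|y\|).$$
Thus $\mathsf E\,\mathcal N(V_\xi)\lesssim\mu+\mu_2g_R+\mu_1g_C$, which gives both claims. ∎

**Lemma B.3.** *Under Assumption 3.1 or 3.2, (A.1) holds.*

**Proof.** Under Assumption 3.1, multiply $\mathbb E$ by independent cluster signs. This preserves its law, leaves $\mathbb E'\mathbb E$, $O$ and the leverages unchanged, and replaces $(Q,H)$ by $(Q_\xi,H_\xi)$. Apply Lemma B.2, conditionally on $\mathbb E$, to $Q$ and to each column of $H$.

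Under Assumption 3.2, put $G=\mathbb E\Gamma_0^{-1/2}$. Every linear form in $G$ with a unit coefficient vector has variance at most one. Nets on the unit spheres therefore give $\|G\|\lesssim\sqrt N$ w.p.a.1 and
$$\sup_{\|x\|=\|y\|=1}\|G'(y\otimes x)\|=O_P\big(\sqrt{T+p}\big).$$

For a unit vector $w$, $\|Gw\|$ is a 1-Lipschitz function of a standard Gaussian vector, with second moment at least $c_0N$. It exceeds $\sqrt{c_0N}/2$ except with probability $e^{-cN}$. A net with sufficiently small fixed mesh has $e^{O(T)}$ points, and $T=o(N)$. Hence the smallest singular value satisfies $s_{\min}(G)\ge c_1\sqrt N$ w.p.a.1. Since
$$\mathcal N(V)\le\sup_{\|x\|=\|y\|=1}\|V'(y\otimes x)\|$$
for every $V$, and $\mathcal M(Q)=\mathcal M(G)$, the bound on $\eta$ follows.

Every unit vector in $\mathcal M(H)$ has the form $(G^+)'\varphi$, where $\varphi$ lies in the fixed space $\mathcal M(\Gamma_0^{-1/2}\Phi)$ and $\|\varphi\|\le\|G\|$. Fix a unit vector $\varphi$ in that space. Matrices of equal rank satisfy
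$$\|G_1^+-G_2^+\|\le2\|G_1^+\|\,\|G_2^+\|\,\|G_1-G_2\|$$
(Wedin, 1973). Thus $G\mapsto(G^+)'\varphi$ is odd and $O(1/N)$-Lipschitz on the symmetric set $\{s_{\min}(G)\ge c_1\sqrt N\}$.

Extend this map to all matrices with the same Lipschitz constant, by Kirszbraun's theorem, and take the odd part of the extension. The resulting random vector has mean zero and equals $(G^+)'\varphi$ w.p.a.1. By Gaussian concentration and a net argument, its inner products with unit vectors $y\otimes x$ are uniformly $O_P(\sqrt p/N)$. Summing over an orthonormal basis of at most $k$ vectors $\varphi$, and multiplying by $\|G\|$, gives $\theta=O_P(\sqrt{p/N})$. ∎

**Lemma B.4.** *Let exchangeable variables in $[0,1]$, with average $a$, be indexed by a fixed set of entries of the array. Then w.p.a.1, for every row and column, their sum over that row or column is at most $2na+2\log N$, where $n$ is the number of terms in the sum. In particular, i.i.d. error paths satisfy $N\bar h=O_P(T+p\log N)$.*

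**Proof.** Given the unordered values, each such sum $S$ is a sample sum without replacement. Its exponential moment is at most that for sampling with replacement (Hoeffding, 1963, Theorem 4), so $\mathsf Ee^S\le e^{(e-1)na}$. Hence $\mathsf P(S>2na+2\log N)\le N^{-2}$, and a union bound over the $p$ rows and columns applies. For i.i.d. paths, the leverages are exchangeable with $a\le T/N$. ∎

**Lemma B.5.** *Let $V$ be uniformly distributed on the $n\times m$ matrices with orthonormal columns, where $m<n$. For a fixed matrix $\Pi$ with $n$ rows and $\|\Pi\|\le1$,*
$$\mathsf P\Big(\big|\,\|\Pi'V\|_F-\sqrt{m/n}\,\|\Pi\|_F\big|>t\Big)\le c_1e^{-c_2nt^2},$$
*where $c_1,c_2>0$ are absolute constants.*

**Proof.** The variable $\|\Pi'V\|_F$ is a 1-Lipschitz function of a Haar matrix in $SO(n)$. Such functions deviate from their means by more than $t$ with probability at most $c_1e^{-c_2nt^2}$ (Meckes, 2019, Chapter 5). Here the second moment is $(m/n)\|\Pi\|_F^2$, and its square root differs from the mean by $O(n^{-1/2})$. Adjusting the constants proves the claim. ∎

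## References

Ammon, D., Hartl, T. and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Annals of Mathematical Statistics* 22.

Bai, J. (2004). Estimating cross-section common stochastic trends in nonstationary panel data. *Journal of Econometrics* 122.

Bai, J. and Ng, S. (2004). A PANIC attack on unit roots and cointegration. *Econometrica* 72.

Barak, B., Kothari, P. and Steurer, D. (2017). Quantum entanglement, sum of squares, and the log rank conjecture. *Proceedings of STOC*.

Barigozzi, M., Lippi, M. and Luciani, M. (2021). Large-dimensional dynamic factor models: estimation of impulse-response functions with I(1) cointegrated factors. *Journal of Econometrics* 221.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.

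Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. *Journal of the American Statistical Association* 118.

Chen, R., Giannerini, S., Goracci, G. and Trapani, L. (2025). Inference in matrix-valued time series with common stochastic trends and multifactor error structure. arXiv:2501.01925.

Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hamilton, J. D., Ma, X. and Xi, J. (2026). Principal component analysis for a mix of stationary and nonstationary variables. arXiv:2608.23732.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

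Johansen, S. (1988). Statistical analysis of cointegration vectors. *Journal of Economic Dynamics and Control* 12.

Johnston, N., Lovitz, B. and Vijayaraghavan, A. (2023). Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *Proceedings of FOCS*.

Li, D., Yan, Y. and Yao, Q. (2025). Factor models of matrix-valued time series: nonstationarity and cointegration. arXiv:2508.11358.

Luo, Y. and Zhang, A. R. (2023). Low-rank tensor estimation via Riemannian Gauss–Newton: statistical optimality and second-order convergence. *Journal of Machine Learning Research* 24.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Onatski, A. and Wang, C. (2021). Spurious factor analysis. *Econometrica* 89.

Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. *IEEE Transactions on Aerospace and Electronic Systems* 10.

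Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *Journal of Econometrics* 208.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* 13.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *Journal of Econometrics* 229.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Transactions on Information Theory* 64.
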